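# The Rate of Quasi-Newton Methods on Convex Functions with Higher-Order Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a smooth convex function with a bounded level set, the error in function value after $k$ steps of the BFGS method is known to be $O(1/k)$. This paper shows that the unmodified method profits from every further derivative of the function. If the $p$th derivative is Lipschitz continuous, $p\ge2$, and the steps satisfy the strong Wolfe conditions, the error is $O(k^{-1-p/2+\eta})$ for every $\eta>0$, with a constant polynomial in the dimension. Neither strong convexity nor a growth condition is assumed. The bound holds throughout Shanno's family of updates when the parameter satisfies $t\ge t_0>1$. An example in a fixed dimension shows that $1+p/2$ is the exact worst-case exponent for BFGS, over such functions and polynomially conditioned initial matrices, when the Wolfe constants satisfy $c_1<1/2<c_2$.

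*Key Words and Phrases.* Convex minimization, quasi-Newton methods, BFGS method, conditioning, higher-order smoothness, worst-case rate of convergence.

## I. Introduction

A quasi-Newton method for minimizing a function $f$ of $n$ variables generates the points

$$x_{j+1}=x_j+\sigma_j,\qquad \sigma_j=-\alpha_jH_jg_j, \tag{1}$$

where $g_j=\nabla f(x_j)$ and $\alpha_j>0$. Let $y_j=g_{j+1}-g_j$, and let a prime denote transposition. Shanno [1] introduced the updates

$$H_{j+1}=H_j+t\,\frac{\sigma_j\sigma_j'}{\sigma_j'y_j}+\frac{((1-t)\sigma_j-H_jy_j)((1-t)\sigma_j-H_jy_j)'}{((1-t)\sigma_j-H_jy_j)'y_j}. \tag{2}$$

The value $t=1$ gives the Davidon–Fletcher–Powell (DFP) method, $t=2$ gives Hoshino's method [2], and the limit $t=\infty$ gives the BFGS method. Shanno's concern was that a small eigenvalue of $H_j$ may stall the iteration. We ask how much speed can really be lost on a smooth convex function.

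Powell [3] proved that BFGS with Wolfe line searches converges on such functions, and Byrd, Nocedal and Yuan [4] extended this to a class of updates that excludes DFP. Explicit linear and superlinear rates are available under strong convexity; see, for example, [5]. Without it, the best general rate known to us is the $O(1/k)$ bound of Ding, Jin, Yang and Zhou [6]. Faster rates have been obtained under a Polyak–Łojasiewicz inequality [6] or a composite growth condition [7].

Other methods have been designed to exploit higher smoothness. Cubic regularization of Newton's method attains $O(k^{-2})$ when the Hessian is Lipschitz [8]. The basic tensor method attains $O(k^{-p})$ by evaluating $p$ derivatives [9]. Quasi-Newton schemes with improved global rates have been built by adding regularization or acceleration and replacing the classical update [10], [11]. In particular, [10] attains $O(\sqrt{n\log k}\,k^{-5/2})$.

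This paper will show that (1) and (2), with strong Wolfe steps and $t\ge t_0>1$, exploit higher smoothness with no modification. On a convex function with a bounded level set and a Lipschitz Hessian, the error is $O(n/k^2)$ up to logarithms, once $k$ exceeds $n$ by a logarithmic factor (Theorem 1). With a Lipschitz $p$th derivative, $p\ge2$, it is at most

$$k^{-1-p/2+o(1)}$$

(Theorem 2). Thus the error on an infinitely differentiable function of this kind falls faster than every power of $k$, however flat the minimum. The method uses only function values and gradients, and it is told neither $p$ nor any Lipschitz constant.

Finally, an example will show that the exponent $1+p/2$ cannot be increased for BFGS (Theorem 3). The delay in the example is caused by an eigenvalue of $H_j$ that is too small.

## II. The Approximating Matrices

The following assumptions hold in Sections II–V.

**(A)** The function $f\in C^p(\mathbb R^n)$ is convex, where $p\ge2$ is an integer. The set $S=\{x:f(x)\le f(x_0)\}$ has finite diameter $D>0$. On $S$ we have $\|\nabla^2f\|\le L$, and the $p$th derivative of $f$ has Lipschitz constant $M$.

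**(B)** The matrix $H_0$ is symmetric positive definite. Step $j$ uses (2) with any $t=t_j\in[t_0,\infty]$, where $t_0>1$ is a fixed lower bound. With

$$\delta_j=f(x_j)-f(x_{j+1}),\qquad a_j=-g_j'\sigma_j,$$

each step satisfies the strong Wolfe conditions

$$\delta_j\ge c_1a_j,\qquad |g_{j+1}'\sigma_j|\le c_2a_j,\qquad 0<c_1<c_2<1. \tag{3}$$

Let $x^*$ be a minimizer, and put $\Delta_j=f(x_j)-f(x^*)$ and $B_j=H_j^{-1}$. We fix a number of steps $k\ge2$ and define

$$V=(L+\|B_0\|)D^2+MD^{p+1},\qquad \Lambda=\log\bigl(k+V\|H_0\|/D^2\bigr). \tag{4}$$

Note that $\Lambda>1$. The letters $C$ and $c$ denote positive constants, not always the same, that depend only on $p,c_1,c_2,t_0$.

The iteration is unchanged, apart from scale, if $f(x)$ is replaced by $f(Dx)/V$ and $B_0$ by $D^2B_0/V$. In the proofs we therefore take $D=V=1$. Then $L$, $M$, $\|B_0\|$, $\Delta_0$, $|g_j|$ and $a_j$ are all at most 1.

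Put $b_j=\sigma_j'y_j$ and $\gamma_j=g_j'H_jg_j$, so that $a_j=\alpha_j\gamma_j$ and $\sigma_j'B_j\sigma_j=\alpha_ja_j$. From (3),

$$(1-c_2)a_j\le b_j\le2a_j\le2\delta_j/c_1. \tag{5}$$

Since $y_j$ is the mean Hessian along the step applied to $\sigma_j$, the Schwarz inequality gives, for every vector $h$,

$$\frac{(y_j'h)^2}{b_j}\le\int_0^1h'\nabla^2f(x_j+\tau\sigma_j)h\,d\tau\le|h|^2. \tag{6}$$

**LEMMA 1.** *Let $\theta_j=1/(t_j-1)$ and $\tilde B_j=B_j+\theta_jy_jy_j'/b_j$. Then $B_{j+1}$ is positive definite and*

$$B_{j+1}=\tilde B_j-\frac{\tilde B_j\sigma_j\sigma_j'\tilde B_j}{\sigma_j'\tilde B_j\sigma_j}+\frac{y_jy_j'}{b_j}. \tag{7}$$

*Moreover, $\|B_j\|\le Ck$ for $j\le k$, and*

$$h'B_{j+1}h\ge\min_\tau\,(h+\tau\sigma_j)'B_j(h+\tau\sigma_j)+(y_j'h)^2/b_j, \tag{8}$$

$$\det B_{j+1}\ge\frac{1-c_2}{\alpha_j}\det B_j. \tag{9}$$

*Proof.* We drop the index $j$. The right side of (7) is the BFGS update of $\tilde B$. It is positive definite, with inverse

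$$(I-\sigma y'/b)\tilde B^{-1}(I-y\sigma'/b)+\sigma\sigma'/b.$$

This matrix and (2) both map $y$ to $\sigma$. On the hyperplane $\sigma'z=0$, both have the quadratic form

$$z'Hz-\frac{(y'Hz)^2}{(t-1)b+y'Hy}.$$

Since $y$ is not in that hyperplane, the two symmetric matrices are equal.

The norm bound follows from (6) and (7). The first two terms of (7) have the quadratic form $\min_\tau(h+\tau\sigma)'\tilde B(h+\tau\sigma)$, which gives (8). Finally, $b^2\le(\sigma'B\sigma)(y'Hy)$, so

$$\frac{\det B_{j+1}}{\det B_j}=\frac{b+\theta\,y'Hy}{\sigma'B\sigma+\theta b}\ge\frac{b}{\sigma'B\sigma},$$

and (5) gives (9). ∎

## III. Conditioning the Matrices

Powell's argument [3] uses an upper bound on $\det B_j$ to show that the $\alpha_j$ are not small on average over the whole run. We need this on short stretches of the run, which requires a lower bound on $\det B_j$ as well.

Theorems 1 and 2 are immediate if $\Delta_k<k^{-p}$. Through Section V we therefore assume

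$$\Delta_k\ge k^{-p}. \tag{10}$$

**LEMMA 2.** *There is a constant $C_0$ such that $|\log\det B_j|\le C_0n\Lambda$ for $0\le j\le k$.*

*Proof.* The upper bound follows from $\|B_j\|\le Ck$. By convexity and (10), $|g_j|\ge\Delta_j\ge k^{-p}$. Hence

$$\gamma_j\ge|g_j|^2/\|B_j\|\ge\gamma:=ck^{-2p-1}.$$

Let $P_j=|H_jg_j|/\gamma_j$, so that $a_jP_j=|\sigma_j|\le1$. Let $A_j$ be the least nonnegative number such that $|h|^2\le A_j\,h'B_jh$ whenever $g_j'h=0$.

Any vector can be written as $h=(g_j'h)H_jg_j/\gamma_j+h_0$ with $g_j'h_0=0$. Since $h_0$ is $B_j$-orthogonal to $\sigma_j$, the minimum in (8) equals $h_0'B_jh_0$. Using $g_j=g_{j+1}-y_j$, and then (8) and the Schwarz inequality, we obtain

$$\begin{aligned}|h|&\le P_j|g_{j+1}'h|+P_j|y_j'h|+(A_j\,h_0'B_jh_0)^{1/2}\\&\le P_j|g_{j+1}'h|+\bigl((A_j+b_jP_j^2)\,h'B_{j+1}h\bigr)^{1/2}.\end{aligned}$$

By (5), $b_jP_j^2\le2P_j$. Taking first $h$ orthogonal to $g_{j+1}$, and then $h=H_{j+1}g_{j+1}/\gamma_{j+1}$, gives

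$$A_{j+1}\le A_j+2P_j,\qquad P_{j+1}\le P_j+\bigl((A_j+2P_j)/\gamma\bigr)^{1/2}.$$

Also $A_0\le\|H_0\|$ and $P_0\le(\|H_0\|/\gamma)^{1/2}$. Thus $P=\max_{j\le k}P_j$ satisfies

$$A_j\le\|H_0\|+2kP,\qquad P\le(k+1)\bigl((\|H_0\|+2kP)/\gamma\bigr)^{1/2}.$$

It follows that $P$ and all the $A_j$ are at most $e^{C\Lambda}$.

By Cramer's rule, $\gamma_j\det B_j$ equals $|g_j|^2$ times the determinant of the form $B_j$ restricted to the hyperplane orthogonal to $g_j$. It is therefore at least $e^{-Cn\Lambda}$. Now (9) and $a_j\le1$ give

$$\det B_{j+1}\ge(1-c_2)\,\gamma_j\det B_j/a_j\ge e^{-Cn\Lambda}.$$

Since also $\det B_0\ge\|H_0\|^{-n}$, the lemma is proved. ∎

Fix $N=\lceil C_1n\Lambda\rceil$, where $C_1\ge\max(1,2C_0)$ is so large that

$$2^N\ge(2k^{p+2})^n. \tag{11}$$

An *interval* $[i,l]\subset[0,k]$ consists of the steps $j=i,\dots,l-1$. Its *length* is $l-i$ and its *drop* is $f(x_i)-f(x_l)$. Put

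$$\psi_j=\min(\alpha_j,\sqrt{\alpha_j}).$$

**LEMMA 3.** *On an interval of length $m\ge N$ and drop at most $T$,*

$$\sum\psi_j\ge cm,\qquad\sum\psi_j^2/\delta_j\ge cm^2/T. \tag{12}$$

*Proof.* By (9) and Lemma 2, $\sum\log\alpha_j\ge-Km$, where $K=1-\log(1-c_2)$. There is a constant $C$ such that

$$\log\alpha+K+1\le C\min(\alpha,\sqrt\alpha)\qquad\text{for all }\alpha>0.$$

Summation gives the first inequality. The second follows from the Schwarz inequality. ∎

## IV. Distances in the Variable Metric

For $z\in S$, define

$$q_j(z)=(z-x_j)'B_j(z-x_j),\qquad u_j(z)=g_j'(x_j-z).$$

By convexity, $u_j(z)\ge f(x_j)-f(z)$.

The first two terms of (7) together annihilate $\sigma_j$, and $\tilde B_j\sigma_j=-\alpha_jg_j+\theta_jy_j$. Hence

$$q_{j+1}(z)=q_j(z)+\frac{\theta_j(y_j'(z-x_j))^2+(y_j'(z-x_{j+1}))^2}{b_j}-\frac{\bigl(\alpha_ju_j(z)+\theta_jy_j'(z-x_j)\bigr)^2}{\alpha_ja_j+\theta_jb_j}.$$

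For $t=\infty$, this identity was used by Xie [12, Lemma 2] to prove convergence on certain nonsmooth functions. Applying $(v+w)^2\ge v^2/2-w^2$ to the last numerator and using (5), we find a constant $c_0>0$ such that

$$q_{j+1}(z)\le q_j(z)-2c_0\frac{\psi_j^2u_j(z)^2}{\delta_j}+R_j(z), \tag{13}$$

where

$$R_j(z)=\frac{2\theta_j(y_j'(z-x_j))^2+(y_j'(z-x_{j+1}))^2}{b_j}.$$

By (6), $R_j(z)\le C$. We will show that $R_j(z)$ can be large only where $u_j(z)$ is large, so that the negative term of (13) absorbs most of it. Higher smoothness enters only through the next lemma. Write

$$d(z,w)=f(z)-f(w)-\nabla f(w)'(z-w).$$

**LEMMA 4.** *For $z,w\in S$ and $0<\lambda\le1$,*

$$(z-w)'\nabla^2f(w)(z-w)\le C\,\frac{d(z,w)+\lambda^p}{\lambda}. \tag{14}$$

*Proof.* The function $\phi(\tau)=d(w+\tau(z-w),w)$ is convex, and $0\le\phi(\tau)\le\tau\,d(z,w)$ on $[0,1]$. Its Taylor polynomial $\pi$ of degree $p$ at 0 differs from it by at most $\tau^{p+1}$. Hence $|\pi|\le\lambda\,d(z,w)+\lambda^{p+1}$ on $[0,\lambda]$. Markov's inequality for polynomials gives

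$$\lambda^2|\pi''(0)|\le C\max_{[0,\lambda]}|\pi|,$$

and $\pi''(0)$ is the left side of (14). ∎

**LEMMA 5.** *Let $[i,l]$ have length $m\ge N$ and drop at most $T$. Let $z\in S$ and $0<\lambda\le1$ satisfy $f(z)\le f(x_l)+\lambda^p$. Then*

$$q_l(z)+c_0\sum_{j=i}^{l-1}\frac{\psi_j^2u_j(z)^2}{\delta_j}\le q_i(z)+C\min\Bigl\{m,\ m\lambda^{p-1}+\frac{N^2T}{\lambda^2}\Bigr\}. \tag{15}$$

*Proof.* The bound $Cm$ follows from (13) and $R_j\le C$. For the other bound, put

$$r(w)=(d(z,w)+\lambda^p)^{1/2}.$$

Along a step $w=x_j+\tau\sigma_j$, the derivative of $d(z,w)$ is $-\sigma_j'\nabla^2f(w)(z-w)$. By (14) and the Schwarz inequality,

$$|dr/d\tau|\le C\bigl(\sigma_j'\nabla^2f(w)\sigma_j/\lambda\bigr)^{1/2}.$$

So $r$ varies by at most $C(b_j/\lambda)^{1/2}$ along step $j$. Also, both $z-x_j$ and $z-x_{j+1}$ differ from $z-w$ by a multiple of $\sigma_j$ with coefficient at most 1 in absolute value. Thus (6) and (14) give

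$$R_j(z)\le C\bigl(\max r^2/\lambda+b_j\bigr), \tag{16}$$

with the maximum taken along the step.

Divide $[i,l]$ into cells whose lengths lie between $N$ and $2N$. Consider one cell, with drop $T_c$. By Lemma 3, it contains a step $j_*$ with $\psi_{j_*}\ge c$. Write $u=|u_{j_*}(z)|$. The hypothesis on $f(z)$ gives $r(x_{j_*})^2\le u+2\lambda^p$. By (5), $(\sum\sqrt{b_j})^2\le CNT_c$ over the cell. Hence, along all steps of the cell,

$$r^2\le2u+4\lambda^p+CNT_c/\lambda.$$

Summing (16) over the cell yields

$$\sum R_j(z)\le C\Bigl(\frac{Nu}{\lambda}+N\lambda^{p-1}+\frac{N^2T_c}{\lambda^2}\Bigr).$$

By the inequality of arithmetic and geometric means, the first term on the right is at most

$$c_0\frac{\psi_{j_*}^2u^2}{\delta_{j_*}}+C\frac{N^2\delta_{j_*}}{\lambda^2},$$

and $\delta_{j_*}\le T_c$. There are at most $m/N$ cells, and their drops add up to at most $T$. Summing (13) now proves (15). ∎

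## V. The Rate of Convergence

We first apply Lemma 5 at the minimizer.

**THEOREM 1.** *Under (A) and (B), there is a constant $C$, depending only on $p,c_1,c_2,t_0$, such that*

$$f(x_k)-f(x^*)\le C\,V\,\frac{n\Lambda^{5/2}}{k^2}\qquad\text{whenever } k\ge Cn\Lambda.$$

*Proof.* Suppose $k\ge N$. Let $k_s=2^sN$, where $s\ge0$ ranges over the integers with $k_s\le k$. Let $\bar k>k/2$ be the largest $k_s$. Put

$$X=\max\{N,\ \max_sk_s^2\Delta_{k_s}\},\qquad Y=(N^2X)^{1/3}\ge N.$$

Apply (15) with $z=x^*$ to $[0,N]$ and to each interval $[k_s,k_{s+1}]$. In every case the last term of (15) is at most $CY$. If the length is at most $Y$, this follows from the bound $Cm$. Otherwise the length is some $k_s>Y$. We then take $\lambda=Y/k_s$ and $T=X/k_s^2$, and use $\lambda^{p-1}\le\lambda$.

There are at most $C\Lambda$ intervals. Since $q_0(x^*)\le1$ and $u_j(x^*)\ge\Delta_j$, addition gives

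$$W:=\sum_{j<\bar k}\frac{\psi_j^2\Delta_j^2}{\delta_j}\le C\Lambda Y.$$

Now $\delta_j/\Delta_j^2\le1/\Delta_{j+1}-1/\Delta_j$. By (12) and the Schwarz inequality,

$$ck_s^2\le\Bigl(\sum_{j<k_s}\psi_j\Bigr)^2\le W/\Delta_{k_s}.$$

Thus $X\le C\Lambda Y$. Since $Y^3=N^2X$, we get $Y\le CN\Lambda^{1/2}$, and so

$$X\le CN\Lambda^{3/2},\qquad W\le CN\Lambda^{3/2}. \tag{17}$$

The theorem follows from $\Delta_k\le\Delta_{\bar k}\le4X/k^2$. ∎

To pass the exponent 2, we apply Lemma 5 at the iterates themselves. It shows that past iterates stay near the current point in the current metric. Future iterates are far away in that metric, unless $f$ nearly stops decreasing. In $n$ dimensions, a bounded sequence can leave the neighborhood of its past in this way only a limited number of times. The determinant count used below is the one known in online learning as the elliptical potential lemma; see [13].

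**LEMMA 6.** *There is a constant $C_2\ge2$ with the following property. Let an interval have length $m\ge2N^2$ and drop at most $T$, where $(N^2/m)^p\le T\le1$. Then it contains an interval of length $\bar m=\lfloor m/(2N)\rfloor$ whose drop $\bar T$ satisfies*

$$\bar T^2\le C_2\frac{N^3}{m}\,T^{2-1/p}. \tag{18}$$

*Proof.* Let the interval be $[i,i+m]$. Put $j_s=i+2s\bar m$ and $z_s=x_{j_s}$ for $0\le s\le N$. Note that $\bar m\ge N$ and $\bar m\ge m/(4N)$.

Take $\lambda=T^{1/p}$, so that $N^2/\lambda\le m$. Lemma 5 applies to every $z_s$ on every subinterval of length at least $N$, and its last term is at most

$$E=CmT^{1-1/p}.$$

We may assume $E\ge k^{-p}$, since $T\ge m^{-p}$.

Since $q_{j_r}(z_r)=0$, (15) gives $q_{j_s}(z_r)\le E$ for $r\le s$. The vectors $v_r=z_{r+1}-z_r$ therefore satisfy

$$v_r'B_{j_s}v_r\le4E\qquad(r<s).$$

Define

$$G_s=k^{-p-1}I+\sum_{r<s}v_rv_r'.$$

As $\|B_{j_s}\|\le Ck$ and $n\le N$, we have $\operatorname{tr}(B_{j_s}G_s)\le CNE$. On the other hand, $|v_r|\le1$ and $N\le k$, so (11) gives

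$$\prod_{s=0}^{N-1}(1+v_s'G_s^{-1}v_s)=\frac{\det G_N}{\det G_0}\le(1+Nk^{p+1})^n\le2^N.$$

Hence $v_s'G_s^{-1}v_s\le1$ for some $s<N$. For that $s$,

$$q_{j_s}(z_{s+1})=v_s'B_{j_s}v_s\le\operatorname{tr}(B_{j_s}G_s)\,v_s'G_s^{-1}v_s\le CNE.$$

Let $\bar T$ be the drop of $[j_s+\bar m,\,j_{s+1}]$. On the preceding interval $[j_s,\,j_s+\bar m]$ we have $u_j(z_{s+1})\ge\bar T$. Applying (15) and (12) there gives

$$c\,\bar m^2\bar T^2/T\le q_{j_s}(z_{s+1})+E\le CNE,$$

which implies (18). ∎

**THEOREM 2.** *Assume (A) and (B). Let $0<\eta<1$ and $R=\lceil2p\log(p/\eta)\rceil$. There is a constant $C_\eta$, depending only on $\eta,p,c_1,c_2,t_0$, such that for all $k\ge2$,*

$$f(x_k)-f(x^*)\le C_\eta\,V\left(\frac{(n\Lambda)^{R+3}}{k}\right)^{1+p/2-\eta}. \tag{19}$$

*Proof.* Put

$$\mu=\frac{k}{2C_2N^3(4N)^R},\qquad\rho=1-\frac1{2p}.$$

It suffices to show that $\Delta_k\le C\mu^{-1-p/2+\eta}$. This is clear if $\mu<1$, so assume $\mu\ge1$. Then $k\ge N$, and (17) holds. With $\bar k$ as in the proof of Theorem 1, define

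$$m_0=\bar k,\qquad m_{r+1}=\lfloor m_r/(2N)\rfloor,\qquad T_r=\mu^{-p(1-\rho^r)}.$$

By induction, $m_r\ge k/(2(4N)^r)\ge C_2N^3\mu$ for $r\le R$. In particular,

$$m_r\ge2N^2,\qquad(N^2/m_r)^p\le\mu^{-p}\le T_r\le1.$$

We claim that for each $r\le R$, the interval $[0,\bar k]$ contains an interval of length $m_r$ and drop at most $T_r$. This holds for $r=0$, since $T_0=1$. If it holds for some $r<R$, Lemma 6 supplies an interval of length $m_{r+1}$ and drop at most

$$\mu^{-1/2}T_r^{\rho}=T_{r+1}.$$

Now restrict the sum $W$ to the interval obtained for $r=R$. By (12) and (17),

$$c\,\Delta_k^2\,m_R^2/T_R\le W\le CN\Lambda^{3/2}.$$

Since $m_R\ge N^3\mu$ and $\Lambda\le N$, this gives $\Delta_k^2\le C\mu^{-2-p+p\rho^R}$. Finally, $p\rho^R\le pe^{-R/(2p)}\le\eta$. ∎

**COROLLARY.** *Let $f$ be convex and infinitely differentiable, with $S$ bounded, and let (B) hold. Then $k^s(f(x_k)-f(x^*))\to0$ for every $s$.*

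*Proof.* Assumption (A) holds for every $p$, and the iteration does not depend on $p$. ∎

## VI. Discussion

For a fixed problem, $\Lambda=O(\log k)$, so (19) gives every exponent below $1+p/2$. For fixed $p$ and $\eta$, the bound is polynomial in $n$. It is linear in $\|B_0\|$, the reciprocal of the smallest eigenvalue of $H_0$, up to logarithms. The largest eigenvalue of $H_0$ enters only through the logarithm $\Lambda$.

The parameter $t$ may be chosen at each step by any rule, provided $t\ge t_0>1$. The proof does not cover the DFP method. That method can fail under strong Wolfe steps on strongly convex functions with Hölder continuous Hessians [14]. The proof also uses the two-sided curvature condition in (3), through the upper bound on $b_j$ in (5). We make no claim for weak Wolfe steps.

The next section shows that the exponent is exact for $t=\infty$. As is usual for worst-case bounds, the function and the initial matrix depend on $k$. The example does not determine the best exponent for a single fixed problem as $k\to\infty$, or for finite $t$.

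## VII. A Slow Example

**THEOREM 3.** *There is an absolute constant $n_0$ with the following property. Let $p\ge2$ and $0<c_1<1/2<c_2<1$. For every $k\ge2$ there are a convex $f\in C^\infty(\mathbb R^{n_0})$ and $k$ steps of the BFGS method satisfying (A) and (B), such that*

$$V\le C,\qquad\|B_0\|\le C,\qquad\|H_0\|\le Ck^p,\qquad\Lambda\le C\log k,$$

*and*

$$f(x_k)-f(x^*)\ge c\,k^{-1-p/2}.$$

*The constants depend only on $p,c_1,c_2$.*

We first construct points and gradients that obey the BFGS equations, and then fit a convex function to them. Orbits that repeat up to an affine map were used for nonconvex counterexamples by Dai [15] and Mascarenhas [16]. Smoothing a maximum of affine functions is a standard device for lower bounds [17].

*Proof.*

**Step 1. A variable in which the method hardly moves.** Write $x=(\xi,z)$ with $z$ scalar, and suppose that every gradient has the same last component $\kappa>0$. Define $\hat B_j,Z_j,\tau_j,\hat g_j$ by the following identities in an increment $dx=(d\xi,dz)$:

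$$dx'B_j\,dx=d\xi'\hat B_j\,d\xi+Z_j(dz-\tau_j'd\xi)^2,\qquad g_j'dx=\hat g_j'd\xi+\kappa(dz-\tau_j'd\xi).$$

Put

$$s_j=\xi_{j+1}-\xi_j,\qquad\hat\gamma_j=\hat g_j'\hat B_j^{-1}\hat g_j,\qquad\vartheta_j=\kappa^2/Z_j,\qquad e_j=\vartheta_j/\hat\gamma_j.$$

Then $\gamma_j=(1+e_j)\hat\gamma_j$. Completing the square gives

$$dx'B_j\,dx-\frac{(g_j'dx)^2}{\gamma_j}=d\xi'\hat B_j\,d\xi-\frac{(\hat g_j'd\xi)^2}{\hat\gamma_j}+\frac{Z_j}{1+e_j}\Bigl(dz-\tau_j'd\xi-\frac{e_j}{\kappa}\hat g_j'd\xi\Bigr)^2.$$

The last component of $y_j$ is zero. The BFGS iteration is therefore equivalent to the system

$$\begin{gathered}s_j=-\alpha_j\hat B_j^{-1}\hat g_j,\qquad\hat y_j=\hat g_{j+1}-(1+e_j)\hat g_j,\\ \hat B_{j+1}=\hat B_j-\frac{\hat g_j\hat g_j'}{\hat\gamma_j}+\frac{\hat y_j\hat y_j'}{s_j'\hat y_j},\qquad\vartheta_{j+1}=(1+e_j)\vartheta_j,\end{gathered} \tag{20}$$

together with

$$\kappa\tau_{j+1}=\kappa\tau_j+e_j\hat g_j,\qquad z_{j+1}=z_j+\tau_{j+1}'s_j. \tag{21}$$

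We shall solve (20), and then define $\tau_j,z_j$ by (21) with $\tau_0=0$ and $z_0=0$. The slopes along step $j$ are

$$g_j'\sigma_j=(1+e_j)\hat g_j's_j,\qquad g_{j+1}'\sigma_j=\hat g_{j+1}'s_j. \tag{22}$$

**Step 2. A move of three steps in the plane.** Let $\xi=(\varphi,\zeta)\in\mathbb R^2$ and $\hat B_0=\operatorname{diag}(1,Q)$ with $Q>0$. Take

$$\xi_0=(0,0),\quad\xi_1=(0,1),\quad\xi_2=(17,35),\quad\xi_3=(20,50),$$

$$\hat g_0=(0,-1),\quad\hat g_1=-(1+e_0)(\nu_1,\nu_2),\quad\hat g_2=\nu_3(2,-1),\quad\hat g_3=(5,-1).$$

We impose the equations

$$\begin{gathered}\nu_2(1-\nu_2)=(1+e_0)\nu_1(2-2\nu_2-\nu_1),\\(1+e_0)(1+e_1)(\nu_1+5\nu_2)=3\nu_3,\qquad(1+e_2)\nu_3=1.\end{gathered} \tag{23}$$

Clearly $\hat B_0s_0$ is parallel to $\hat g_0$. The first equation says that $\hat B_1s_1$ is parallel to $\hat g_1$. The second says that $s_1'\hat B_2s_2=\hat y_1's_2=0$. Since $\hat g_2's_1=0$, this makes $\hat B_2s_2$ parallel to $\hat g_2$.

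The third equation gives $\hat y_2=(3,0)$ and $s_2'\hat y_2=9$. The rank-one matrix $\hat B_2-\hat g_2\hat g_2'/\hat\gamma_2$ annihilates $s_2$, and $\hat g_3's_2=0$. Hence, for some $Q^+>0$,

$$d\xi'\hat B_3\,d\xi=d\varphi^2+Q^+(\hat g_3'd\xi)^2. \tag{24}$$

When $\vartheta_0=0$, all $e_j$ vanish, and (23) reduces to

$$\nu_3=1,\qquad\nu_1=3-5\nu_2,\qquad14\nu_2^2-13\nu_2+3=0.$$

The root $\nu_2=1/2$ is simple, so $\nu=(\tfrac12,\tfrac12,1)$ is a nonsingular solution. At this solution, for $j=0,1,2$,

$$\hat g_j's_j=-1,\ -\tfrac{51}2,\ -9,\qquad\hat g_{j+1}'s_j=-\tfrac12,\ 0,\ 0. \tag{25}$$

Thus all $\alpha_j$ and $s_j'\hat y_j$ are positive, and all $\hat B_j$ are positive definite. Moreover, $Q^+$ then has a value $Q_*$ independent of $Q$.

The implicit function theorem now gives a solution of (23), depending smoothly on $(\vartheta_0,Q)$, for small $\vartheta_0$ and for $Q$ in a compact neighborhood $\mathcal I$ of $Q_*$. For small $\vartheta_0$ we have $Q^+\in\mathcal I$ and $e_j\le C\vartheta_0$. We call these three steps a *move*.

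**Step 3. Chaining the moves.** Now let $\varphi\in\mathbb R^d$ and $\xi=(\varphi,\zeta)\in\mathbb R^{d+1}$. Call the state *standard at* $\omega\in\mathbb R^d$ if

$$\xi=(\omega,|\omega|^2/8),\qquad\hat g=(\omega/4,-1),\qquad d\xi'\hat B\,d\xi=|d\varphi|^2+Q(\hat g'd\xi)^2,\quad Q\in\mathcal I.$$

The affine maps

$$(\varphi,\zeta)\mapsto(\varphi+\omega,\ \zeta+\omega'\varphi/4+|\omega|^2/8) \tag{26}$$

form a group and carry standard states to standard states. The system (20) is invariant under affine changes of variables.

From a standard state at 0, we may perform the move in the plane of the $\zeta$-axis and any unit vector $v\in\mathbb R^d$. The block of $\hat B$ orthogonal to this plane is unchanged. By (24), the result is a standard state at $20v$.

Consequently, $k$ moves can follow any path $\omega_0=0,\omega_1,\dots,\omega_k$ with $|\omega_{i+1}-\omega_i|=20$. We start with $Q=Q_*$ and $\vartheta_0=\epsilon/k$, where $\epsilon$ is a small constant. Since $\vartheta_{j+1}\le\vartheta_j(1+C\vartheta_j)$, we have throughout

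$$\vartheta_j\le2\epsilon/k,\qquad e_j\le C\epsilon/k. \tag{27}$$

We need a path whose successive directions differ by an arbitrarily small prescribed angle, and which satisfies

$$\min(10r,\ 100\sqrt r)\le|\omega_{i+r}-\omega_i|\le C\sqrt r. \tag{28}$$

Here $C$ may depend on the angle.

Assouad's theorem [18] states that if a metric space is doubling, then it embeds in some Euclidean space by a map that is bi-Lipschitz for the square root of the metric. Applied to the real line, it gives absolute constants $d_0,A$ and a map $\Gamma:\mathbb R\to\mathbb R^{d_0}$ with

$$|a-b|^{1/2}\le|\Gamma(a)-\Gamma(b)|\le A|a-b|^{1/2}.$$

Let $\bar\Gamma$ interpolate $\Gamma$ linearly between the integers. Then $\bar\Gamma$ is $A$-Lipschitz and $|\bar\Gamma-\Gamma|\le A$. For a large constant $K$, put

$$\beta_i=200\sqrt K\,\bar\Gamma(i/K),\qquad K_1=16A^2K.$$

Successive $\beta_i$ differ by at most $200A/\sqrt K$. Also $|\beta_{i+r}-\beta_i|\le600A\sqrt r$ for all $r$, and $|\beta_{i+r}-\beta_i|\ge100\sqrt r$ for $r\ge K_1$.

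Append to $\beta_i$ a point that advances around a circle of radius $20K_1$, with chord lengths

$$(400-|\beta_{i+1}-\beta_i|^2)^{1/2}\in[19,20].$$

For $r\le K_1$, the circle component alone moves a distance of at least $10r$ in $r$ advances. After a translation we obtain a path in dimension $d=d_0+2$ satisfying (28). Its turning angles tend to zero as $K\to\infty$. We set $n_0=d+2$.

**Step 4. Convexity of the data.** Assign the values

$$F_{3r}=-18r,\qquad F_{3r+1}=-18r-\tfrac34,\qquad F_{3r+2}=-18r-\tfrac{27}2.$$

The three decreases in a move are $3/4$, $51/4$ and $9/2$. By (22) and (25), the conditions (3) hold for small $\epsilon$, since $c_1<1/2<c_2$.

Define

$$\hat m_{jl}=F_l-F_j-\hat g_j'(\xi_l-\xi_j).$$

First consider a straight path, infinite in both directions, with $\vartheta_0=0$. The points of move $r$ are

$$(20r,\,50r^2),\qquad(20r,\,50r^2+1),\qquad(20r+17,\,50r^2+85r+35).$$

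By invariance under (26), it suffices to compute $\hat m_{jl}$ for $j=0,1,2$. The values are given in Table 1.

**TABLE 1**

| | $l=3r$ | $l=3r+1$ | $l=3r+2$ |
|---|---|---|---|
| $j=0$ | $50r^2-18r$ | $50r^2-18r+\frac14$ | $50r^2+67r+\frac{43}2$ |
| $j=1$ | $25r^2-8r+\frac14$ | $25r^2-8r$ | $25r^2+\frac{69}2r+\frac{51}4$ |
| $j=2$ | $50r^2-58r+\frac{25}2$ | $50r^2-58r+\frac{51}4$ | $50r^2+27r$ |

For integer $r$, every entry with $l\ne j$ is at least $1/4$.

Return to the path of Step 3. A gradient of move $i$ has the form

$$\hat g_j=w_j(\chi_j/4,-1),\qquad\tfrac13\le w_j\le2,\qquad|\chi_j-\omega_i|\le10.$$

A point of move $i$ has the form $\xi_j=(\varphi_j,\,|\varphi_j|^2/8+O(1))$ with $|\varphi_j-\omega_i|\le17$. Therefore

$$\hat g_j'(\xi_l-\xi_j)=-\frac{w_j}8|\varphi_l-\chi_j|^2+O(1), \tag{29}$$

with an absolute implied constant.

Suppose $j$ and $l$ belong to moves that are $r$ apart. By (28), there is an absolute $r_0$ such that (29) is at most $-100r$ when $r\ge r_0$. Since $|F_l-F_j|\le18(r+1)$, we then have $\hat m_{jl}\ge50r$.

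For $r<r_0$, invariance under (26) shows that $\hat m_{jl}$ depends only on the directions and the parameters $\nu$, $e_j$ of the moves concerned. This dependence is continuous. Fix $K$ large and take $\epsilon$ small. Table 1 then gives $\hat m_{jl}\ge1/8$ for these pairs when $l\ne j$.

Combining the two cases, and using the upper bound in (28), we have for all $j,l$,

$$\hat m_{jl}\ge c|j-l|,\qquad|\hat g_j'(\xi_l-\xi_j)|\le C|j-l|, \tag{30}$$

with constants independent of $k$ and of small $\epsilon$.

It remains to include the variable $z$. Put

$$\Omega_j(x)=\kappa(z-z_j)-\kappa\tau_j'(\xi-\xi_j),$$

so that $g_j'(x-x_j)=\hat g_j'(\xi-\xi_j)+\Omega_j(x)$. By (21),

$$\Omega_{j+1}(x)=\Omega_j(x)-e_j\hat g_j'(\xi-\xi_j).$$

Since $\Omega_l(x_l)=0$ and there are at most $3k$ steps, (27) and (30) give

$$|\Omega_j(x_l)|\le C\epsilon|j-l|. \tag{31}$$

We now fix $\epsilon$ so small that

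$$F_l\ge F_j+g_j'(x_l-x_j)+c\qquad(j\ne l). \tag{32}$$

**Step 5. The function.** Choose $Z_0=k^{p+1}$, so that

$$\kappa=(\vartheta_0Z_0)^{1/2}=\sqrt\epsilon\,k^{p/2}.$$

By (31), $\kappa|z_l|=|\Omega_0(x_l)|\le Ck$. As $p\ge2$, the $z_l$ are bounded.

Replace the variables $\varphi$ and $\zeta$ by $\varphi/\sqrt k$ and $\zeta/k$. By (28), all the $x_j$ now lie in a ball whose radius is independent of $k$. The $\xi$-part of $g_j$, namely $\hat g_j-\sum_{i<j}e_i\hat g_i$, has norm at most $Ck$.

Define a convex function $U$ by

$$U(\xi)+\kappa z=\max_j\{F_j+g_j'(x-x_j)\}.$$

It is $Ck$-Lipschitz. By (32), the $j$th affine function attains the maximum whenever $|\xi-\xi_j|\le c/k$.

Let $\tilde U$ be the convolution of $U$ with a fixed smooth even probability density of compact support, scaled to half that radius. Then $\tilde U$ is convex and has the same values and gradients as $U$ at all the $\xi_j$. Its derivatives of order $r$ are bounded by $Ck^r$ for $1\le r\le p+1$.

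Finally, let $\Psi$ be a fixed smooth convex function of superlinear growth that vanishes within distance 1 of the ball containing the $x_j$. Put

$$f(x)=k^{-p-1}\bigl(\tilde U(\xi)+\kappa z\bigr)+\Psi(x).$$

The points $x_0,\dots,x_k$ are BFGS iterates for $f$ and satisfy (3). The initial matrix is

$$B_0=\operatorname{diag}\bigl(k^{-p}I,\ Q_*k^{1-p},\ 1\bigr).$$

The first term of $f$ is $C$-Lipschitz, so $S$ lies in a fixed ball. On that ball, the derivatives of $f$ of orders 2 and $p+1$ are bounded independently of $k$. This gives the stated bounds on $V$, $B_0$, $H_0$ and $\Lambda$.

Decreasing the last coordinate of $x_k$ by 1 lowers $f$ by

$$k^{-p-1}\kappa=\sqrt\epsilon\,k^{-1-p/2}.$$

This proves the theorem. ∎

In this example $f$ is linear in $z$ near all the iterates. Yet by (27), the last diagonal entry of $B_j$ stays between $1/2$ and $1$ for all $k$ steps. The method is kept busy in the other variables, and the small eigenvalue of $H_j$ is not corrected. This is the kind of ill-conditioning that Shanno identified as a danger, and Theorem 2 shows that no other effect can force a smaller exponent.

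---

1. D. F. SHANNO, "Conditioning of quasi-Newton methods for function minimization," *Math. Comp.*, v. 24, 1970, pp. 647–656.
2. S. HOSHINO, "A formulation of variable metric methods," *J. Inst. Math. Appl.*, v. 10, 1972, pp. 394–403.
3. M. J. D. POWELL, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," *Nonlinear Programming*, SIAM-AMS Proc., v. 9, 1976, pp. 53–72.
4. R. H. BYRD, J. NOCEDAL & Y. YUAN, "Global convergence of a class of quasi-Newton methods on convex problems," *SIAM J. Numer. Anal.*, v. 24, 1987, pp. 1171–1190.
5. Q. JIN, R. JIANG & A. MOKHTARI, "Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search," *Adv. Neural Inf. Process. Syst.*, v. 37, 2024, pp. 16810–16851.
6. L. DING, Q. JIN, J. YANG & B. ZHOU, "On the complexity of the BFGS method for smooth convex optimization without strong convexity," arXiv:2608.16009, 2026.
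7. A. TYURIN, Q. PHAM, V. KHRULKOV & I. OSELEDETS, "LongTails: Automated research in optimization," arXiv:2611.13872, 2026.
8. YU. NESTEROV & B. T. POLYAK, "Cubic regularization of Newton method and its global performance," *Math. Program.*, v. 108, 2006, pp. 177–205.
9. YU. NESTEROV, "Implementable tensor methods in unconstrained convex optimization," *Math. Program.*, v. 186, 2021, pp. 157–183.
10. R. JIANG & A. MOKHTARI, "Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization," *Adv. Neural Inf. Process. Syst.*, v. 36, 2023.
11. D. SCIEUR, "Adaptive quasi-Newton and Anderson acceleration framework with explicit global (accelerated) convergence rates," arXiv:2305.19179, 2023.
12. Y. XIE, "BFGS on convex nonsmooth functions: Convergence and failure," arXiv:2611.39599, 2026.
13. Y. ABBASI-YADKORI, D. PÁL & CS. SZEPESVÁRI, "Improved algorithms for linear stochastic bandits," *Adv. Neural Inf. Process. Syst.*, v. 24, 2011.
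14. B. LIU, Z. WANG, Z. WEN, Y. YUAN & L. ZHANG, "On the nonconvergence of the DFP method," arXiv:2608.21708, 2026.
15. Y.-H. DAI, "Convergence properties of the BFGS algorithm," *SIAM J. Optim.*, v. 13, 2002, pp. 693–701.
16. W. F. MASCARENHAS, "The BFGS method with exact line searches fails for non-convex objective functions," *Math. Program.*, v. 99, 2004, pp. 49–61.
17. C. GUZMÁN & A. NEMIROVSKI, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, v. 31, 2015, pp. 1–14.
18. P. ASSOUAD, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, v. 111, 1983, pp. 429–448.
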